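# Negative Sampling Beyond the Softmax: Uniform Consistency for Mixtures of M Softmaxes Takes Exactly 3M − 2 Negatives per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking-based noise contrastive estimation trains a conditional softmax consistently from one negative per example, because the partition function cancels. Mixtures of softmaxes, nested logit and mixed logit have several partition functions per input, and these do not cancel. We determine when negative sampling can still work.

We consider well-specified parametric models under boundedness and smoothness conditions. An algorithm may score at most $K$ unobserved labels on each example, and must be consistent uniformly in the numbers of inputs and labels. For mixtures of $M$ softmaxes, such an algorithm exists if and only if $K\ge 3M-2$. Ours solves a min–max problem. For $M\ge2$, no sampled objective of the usual form is consistent for any $K$. When the mixing proportions are a fixed analytic function of the partition functions, some finite $K$ works if and only if that function is rational. For nested and mixed logit, no fixed $K$ works in general. Under an identifiability condition, order $\log n$ negatives suffice for Fisher efficiency from $n$ examples, and are necessary in the worst case even for $\sqrt n$-consistency.

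## 1 Introduction

We study the estimation of conditional models with several normalizers:

$$
p(y|x;\theta)=\sum_{j=1}^M \alpha_j\,\frac{\exp(s_j(x,y;\theta))}{Z_j(x;\theta)},\qquad Z_j(x;\theta)=\sum_{y\in\mathcal Y}\exp(s_j(x,y;\theta)). \tag{1}
$$

The proportions $\alpha_j$ are positive and sum to one. They may depend on $x$, on $\theta$, and on the partition functions $Z_j$.

Eq. 1 covers several standard ways of going beyond a single softmax. The mixture of softmaxes (Yang et al., 2018), known in economics as latent class logit, has $\alpha_j=\pi_j(x;\theta)$. Nested logit (McFadden, 1978) has $\alpha_j\propto Z_j^{\lambda_j}$. Replacing the sum by an integral gives mixed logit, which can approximate general random utility models (McFadden and Train, 2000).

When $\mathcal Y$ is large, one would like to score only the observed label and $K$ sampled negatives. For $M=1$ this is well understood. Ma and Collins (2018) proved that the ranking variant of noise contrastive estimation (NCE) is consistent for every $K\ge1$, and approaches Fisher efficiency as $K$ grows. McFadden (1978) obtained the corresponding consistency result for discrete choice. Both arguments cancel $Z(x;\theta)$ from a ratio of probabilities.

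For $M\ge2$ the ratios $Z_j/Z_l$ survive this cancellation, and they vary with $x$. The established remedy estimates them from the negatives, which leaves a bias that vanishes only as $K\to\infty$. To our knowledge, it has been open whether any method is consistent for these models with $K$ fixed.

Our results hold under the boundedness and smoothness conditions of Section 2. Consistency is uniform in $|\mathcal X|$ and $|\mathcal Y|$, and $K$ is a cap on every example.

- Mixtures of $M$ softmaxes can be estimated consistently with $K=3M-2$ negatives. No algorithm can do so with $3M-3$, even if it chooses its negatives adaptively.
- If $\alpha$ is a fixed analytic function of $(Z_1,\dots,Z_M)$, some finite $K$ suffices if and only if $\alpha$ is rational.
- For mixtures with $M\ge2$, no objective computed from the proportions and the noise-corrected scores of the sampled labels is consistent, whatever the value of $K$.
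- For identifiable rational models, the asymptotic covariance can be brought within $O(1/K)$ of the Cramér–Rao bound.
- For identifiable nested and mixed logit models, $K=O(\log n)$ gives Fisher efficiency. In the worst case, $\sqrt n$-consistency requires $K=\Omega(\log n)$.

## 2 Basic Assumptions

The setting is as follows.

- The sets $\mathcal X$ and $\mathcal Y$ are finite, and $\Theta=[-1,1]^d$.
- The examples $(x^{(i)},y^{(i)})_{i=1}^n$ are i.i.d. from $p_X(x)\,p(y|x;\theta^*)$, with $\theta^*\in\Theta$ and $p_X>0$.
- The noise distribution is $p_N>0$. The *weights* are $W_j(x,y;\theta)=\exp(s_j(x,y;\theta))/p_N(y)$, so that $Z_j=\mathbb E_{y\sim p_N}W_j$. Zero weights are allowed.
- The proportions are given by a *gate* $\alpha(Z,g)$, whose parameter $g=g(x;\theta)$ lies in a compact set $\Gamma$. The gate is real analytic on a neighborhood of $(0,\infty)^M\times\Gamma$. A *fixed gate* has no parameter $g$.

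With $a_j(z,g)=\alpha_j(z,g)/z_j$, Eq. 1 becomes

$$
p(y|x;\theta)=p_N(y)\,w_\theta(x,y),\qquad w_\theta=\sum_j a_j(Z,g)\,W_j .
$$

A mixture of softmaxes has $\alpha(z,g)=g$. For nested logit, $g=(\lambda_j)$, and $W_j$ vanishes outside nest $j$.

We also consider *continuous mixtures*, where $w_\theta=\int (W_j/Z_j)\,\mu(dj)$ for a fixed probability measure $\mu$. Sums over $j$ then denote integrals. Unknown locations and scales of random coefficients are absorbed into the scores.

We measure error by

$$
\Delta(\theta,\theta^*)=\mathbb E_X\,\mathrm{TV}\big(p(\cdot|x;\theta),\,p(\cdot|x;\theta^*)\big).
$$

**Assumption 2.1 (Regularity).** The functions $W_j$ and $g$ are twice continuously differentiable in $\theta$. Their values and their partial derivatives of order at most two are bounded by $B$. In addition, $Z_j\ge 1/B$ and $\sum_jW_j\ge 1/B$. For finite mixtures, $\Gamma$ is the set of proportions that are all at least $1/B$. For continuous mixtures, the bound on the derivatives may be replaced by a function $b(j)$ with $\int b^2d\mu\le B^2$.

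**Assumption 2.2 (Identifiability).** The point $\theta^*$ is at distance at least $1/B$ from the boundary of $\Theta$, and $\Delta(\theta,\theta^*)\ge\|\theta-\theta^*\|/B$ for all $\theta$.

Assumption 2.2 is used only for statements about the parameter itself. In a mixture, each $W_j$ can be rescaled by a factor that does not depend on $y$. Gaussian coefficients therefore satisfy Assumption 2.1 when the features take finitely many values, each with noise probability bounded below.

A ***$K$-negative algorithm*** knows $\mathcal X,\mathcal Y,p_X,p_N$, the gate (or $\mu$), the function $g$, and the data. For example $i$ it receives the functions $\theta\mapsto W_j(x^{(i)},y;\theta)$, for all $j$, at $y=y^{(i)}$ and at no more than $K$ other labels. It may choose these labels by any randomized adaptive rule, and its computation is unrestricted.

For a given gate, define

$$
\mathcal R_{n,K}(B,d)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\Delta(\hat\theta,\theta^*).
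$$

The supremum is over instances of all sizes that satisfy Assumption 2.1. We say that ***$K$ negatives suffice*** if $\mathcal R_{n,K}(B,d)\to0$ as $n\to\infty$, for all $B$ and $d$.

Uniformity is what makes the question nontrivial. On one fixed finite instance, an algorithm could eventually score every pair $(x,y)$ and compute every partition function.

## 3 An Estimation Algorithm

Call a gate *rational of degree $r$* if

$$
a_j=N_j/D,\qquad D=\sum_j z_jN_j>0\quad\text{on }(0,\infty)^M\times\Gamma,
$$

where each $N_j$ is a polynomial in $z$ of total degree at most $r-1$, with coefficients smooth in $g$. A mixture of $M$ softmaxes has degree $M$, since we can take $N_j=\pi_j\prod_{l\ne j}z_l$ and $D=\prod_l z_l$. Figure 1 gives the algorithm for rational gates.

> **Inputs:** Training examples, a noise distribution $p_N$, and a gate that is rational of degree $r$.
>
> **Definitions:** Given $x$ and a block of negatives $\bar y_1,\dots,\bar y_{r-1}$, form $\tilde N_j$ from $N_j$ by replacing each monomial $z_{j_1}\cdots z_{j_k}$ with $\prod_{l=1}^kW_{j_l}(x,\bar y_l;\theta)$. The *block estimate* is $R_\theta(y)=\sum_j\tilde N_jW_j(x,y;\theta)$.
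>
> **Algorithm:**
>
> 1. For each example $(x,y_0)$, draw $3r-2$ independent negatives from $p_N$. Call one of them $y_1$. Split the rest into three blocks of size $r-1$, with estimates $R^{(1)},R^{(2)},R^{(3)}$.
> 2. Let $L^n(\theta,\theta')$ be the average over examples of
> $$h(\theta,\theta')=\Big[R^{(1)}_{\theta'}(y_0)\,R^{(2)}_\theta(y_1)-R^{(2)}_\theta(y_0)\,R^{(1)}_{\theta'}(y_1)\Big]R^{(3)}_\theta(y_1).$$
> 3. Return $\hat\theta\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}L^n(\theta,\theta')$.

*Figure 1: Min–max negative sampling.*

**Theorem 3.1** (Informal; see Section 4). *For a rational gate of degree $r$, the algorithm in Figure 1 is consistent under Assumption 2.1. For mixtures of softmaxes, no uniformly consistent algorithm uses fewer negatives. For a fixed gate that is not rational, no finite number of negatives suffices.*

When $M=1$, the gradient of $h$ in $\theta'$ at $\theta'=\theta$ is the gradient of the ranking objective with $K=1$, multiplied by a factor symmetric in $y_0$ and $y_1$.

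### 3.1 The Consistency Argument

Fix $x$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(p_N)$. Write $w,w',w^*$ for $w_\theta,w_{\theta'},w_{\theta^*}$, and write $D_\theta$ for $D(Z(x;\theta),g(x;\theta))$.

The negatives within a block are independent, so $\mathbb E R_\theta(y)=D_\theta w(y)$. The three blocks are also independent of one another. Since $y_0\sim p_Nw^*$ and $y_1\sim p_N$,

$$
\mathbb E[h\mid x]=D_\theta^2D_{\theta'}\big(\langle w^*,w'\rangle\langle w,w\rangle-\langle w^*,w\rangle\langle w',w\rangle\big).
$$

Let the subscript $\perp$ denote the component orthogonal to $w$. The population payoff $L=\mathbb E L^n$ is then

$$
L(\theta,\theta')=\mathbb E_X\Big[D_\theta^2D_{\theta'}\,\|w\|^2\,\langle w^*_\perp,w'_\perp\rangle\Big]. \tag{2}
$$

If $\theta$ gives the true conditional distribution, then $w^*_\perp=0$, and every $\theta'$ earns zero. Otherwise the choice $\theta'=\theta^*$ earns a positively weighted average of $\|w^*_\perp\|^2$, which is strictly positive. The factors $D$ change how much each input counts, but errors at different inputs cannot cancel.

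### 3.2 The Problem in Previous Work

NCE is due to Gutmann and Hyvärinen (2012). Ma and Collins (2018) analyze its conditional versions, including the ranking objective of Jozefowicz et al. (2016). Their theory has one partition function per input.

In discrete choice the problem is called *sampling of alternatives*. Nerella and Bhat (2004) study mixed logit numerically, noting the absence of a consistency result. Keane and Wasi (2012) apply random subsets to such models.

The closest theoretical work is that of Guevara and Ben-Akiva (2013a,b), who estimate the missing normalizers in extreme value models and logit mixtures. Their consistency results let the number of sampled alternatives grow with $n$. Their asymptotic normality results have it grow faster than $\sqrt n$.

Von Haefen and Domanski (2018) combine sampling with EM, and Dekker and Bansal (2021) combine it with Bayesian data augmentation. Our lower bounds apply to any such scheme that scores at most $K$ negatives per example. Overgoor et al. (2020) identify the lack of guarantees for negatively sampled mixtures as an obstacle in network modeling.

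We use several existing ideas:

- Removing nuisance parameters by exact or approximate moment conditions is the subject of functional differencing for panel data (Bonhomme, 2012; Dhaene and Weidner, 2023).
- Chamberlain (2010) uses a separation argument, as we do, to single out the logit among binary panel models.
- Products of independent draws are the classical unbiased estimates of polynomials (Hoeffding, 1948).
- Minimizing the largest pairwise comparison is the principle of $\rho$-estimation (Baraud et al., 2017).
- Polynomial bias correction and moment-matching lower bounds are standard in functional estimation (Wu and Yang, 2016).

## 4 Theory

Proofs are in Appendix A. The positive constants $c,C,K_0$ may depend on the gate (or $\mu$), $B$ and $d$. They never depend on $n$, $K$, $\mathcal X$ or $\mathcal Y$.

### 4.1 Rational Gates

**Theorem 4.1 (Consistency).** *Let the gate be rational of degree $r$. Under Assumption 2.1, the estimator in Figure 1, which uses $3r-2$ negatives, satisfies*

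$$
\mathbb E\,\Delta(\hat\theta,\theta^*)^2\le C/\sqrt n .
$$

*If Assumption 2.2 also holds, then $\mathbb E\|\hat\theta-\theta^*\|\le C/\sqrt n$.*

### 4.2 The Number of Negatives

**Theorem 4.2 (Mixtures).** *For mixtures of $M$ softmaxes, $K$ negatives suffice if and only if $K\ge3M-2$. If $K\le3M-3$, then $\inf_n\mathcal R_{n,K}(B,1)>0$ for some $B$ depending only on $M$.*

**Theorem 4.3 (Characterization).** *For a fixed analytic gate $\alpha$, some finite number of negatives suffices if and only if every $\alpha_j$ is a rational function. Otherwise $\inf_n\mathcal R_{n,K}(6,1)>0$ for every $K$.*

The hard instances in Theorem 4.3 have only one unknown parameter, the coefficient of a binary feature.

### 4.3 No Sampled Objective Is Consistent

It is natural to ask whether more negatives would let us replace the min–max problem by an ordinary maximization. A *sampled objective* is any real-valued function

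$$
\Lambda\big(\pi(x;\theta);\,W(x,y_0;\theta),\dots,W(x,y_K;\theta)\big),
$$

where $W=(W_j)_j$, the label $y_0$ is observed, and $y_1,\dots,y_K$ are i.i.d. from $p_N$. The ranking objective has this form. So does the objective obtained by substituting sample means for the $Z_j$.

Call $\Lambda$ *Fisher consistent* if the following holds on every instance satisfying Assumption 2.1 for some $B$: the value $\mathbb E\Lambda$ is strictly larger at $\theta^*$ than at any $\theta$ with $\Delta(\theta,\theta^*)>0$.

**Theorem 4.4.** *For mixtures of $M\ge2$ softmaxes and any $K$, no sampled objective is Fisher consistent.*

### 4.4 Asymptotic Normality and Statistical Efficiency

Let $f_\theta=\nabla_\theta\log w_\theta$, and let $\mathcal I=\mathbb E[f_{\theta^*}f_{\theta^*}^\top]$ be the Fisher information of the full likelihood. The limits below hold along any sequence of instances with the same gate (or $\mu$), $B$ and $d$.

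**Theorem 4.5 (Efficiency).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) For a rational gate and any fixed $K\ge K_0$, there is a $K$-negative algorithm with*

$$
\sqrt n\,\Sigma_K^{-1/2}(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,I_d),\qquad 0\preceq\Sigma_K-\mathcal I^{-1}\preceq (C/K)\,I_d .
$$

*(ii) For any analytic gate or continuous mixture, there is an algorithm using $K=\lceil C\log n\rceil$ negatives with*

$$
\sqrt n\,\mathcal I^{1/2}(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,I_d).
$$

The logarithm in part (ii) cannot be improved in general.

**Theorem 4.6 (Nested and mixed logit).** *Consider either of the following families.*

*(a) Mixed logit with one binary feature whose coefficient is $\theta+j$, where $j\sim\mu$. Here $\mu$ has a density bounded away from zero on some interval, as a Gaussian does.*

*(b) Nested logit with two known nests of equal size and a known common $\lambda\in(0,1)$.*

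*There are constants $B$ and $C$ such that, for all $n$ and $K$, every $K$-negative algorithm satisfies*

$$
\sup\ \mathbb P\big(|\hat\theta-\theta^*|\ge e^{-C(K+1)}\big)\ge 1/2 .
$$

*The supremum is over instances of the family that have $d=1$ and satisfy Assumptions 2.1 and 2.2. In particular, no fixed $K$ gives uniform consistency, and uniform $\sqrt n$-consistency requires $K=\Omega(\log n)$.*

**Remark 4.1.** The lower bounds concern the largest number of negatives on an example. They do not rule out schemes whose number of negatives is unbounded but has a small mean. The upper bounds count scored labels and do not address the cost of optimization. Their constants may be exponential in $M$.

## 5 Conclusions

Consistency with a fixed number of negatives extends beyond the softmax. Under our regularity conditions, the fixed analytic gates that admit it uniformly are exactly the rational ones. For mixtures of softmaxes, each additional component costs exactly three negatives, and no sampled objective can take the place of the min–max criterion. For identifiable nested and mixed logit models, the worst-case number of negatives needed for efficiency has order $\log n$.

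## References

Y. Baraud, L. Birgé and M. Sart. 2017. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207.

S. Bochner and W. T. Martin. 1948. *Several Complex Variables*. Princeton University Press.

S. Bonhomme. 2012. Functional differencing. *Econometrica* 80.

G. Chamberlain. 2010. Binary response models for panel data: identification and information. *Econometrica* 78.

T. Dekker and P. Bansal. 2021. A Bayesian perspective on sampling of alternatives. arXiv:2101.06211.

G. Dhaene and M. Weidner. 2023. Approximate functional differencing. arXiv:2301.13736.

C. A. Guevara and M. Ben-Akiva. 2013a. Sampling of alternatives in multivariate extreme value (MEV) models. *Transportation Research B* 48.

C. A. Guevara and M. Ben-Akiva. 2013b. Sampling of alternatives in logit mixture models. *Transportation Research B* 58.

M. Gutmann and A. Hyvärinen. 2012. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR* 13.

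W. Hoeffding. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

R. Jozefowicz, O. Vinyals, M. Schuster, N. Shazeer and Y. Wu. 2016. Exploring the limits of language modeling. arXiv:1602.02410.

M. Keane and N. Wasi. 2012. Estimation of discrete choice models with many alternatives using random subsets of the full choice set. Nuffield College working paper.

J. Lamperti. 1958. An occupation time theorem for a class of stochastic processes. *Transactions of the AMS* 88.

Z. Ma and M. Collins. 2018. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*. arXiv:1809.01812.

D. McFadden. 1978. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*. North-Holland.

D. McFadden and K. Train. 2000. Mixed MNL models for discrete response. *Journal of Applied Econometrics* 15.

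S. Nerella and C. Bhat. 2004. Numerical analysis of effect of sampling of alternatives in discrete choice models. *Transportation Research Record* 1894.

J. Overgoor, G. Supaniratisai and J. Ugander. 2020. Scaling choice models of relational social data. *KDD*. arXiv:2006.10003.

A. van der Vaart. 1998. *Asymptotic Statistics*. Cambridge University Press.

R. von Haefen and A. Domanski. 2018. Estimation and welfare analysis from mixed logit models with large choice sets. *Journal of Environmental Economics and Management* 90.

Y. Wu and P. Yang. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. 2018. Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*.

## A Proofs

### A.1 Proofs for the Upper Bounds

Assumption 2.1 places $Z$ in the box $\mathcal Z=[1/B,B]^M$. Hence $c\le w_\theta\le C$ and $c\le D_\theta\le C$, and both functions have bounded first and second derivatives in $\theta$.

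We treat two cases together, using blocks of $m$ negatives.

- In the *rational case*, $D$ is as in Section 3 and $\varepsilon=0$.
- In the *general case*, covering any gate or continuous mixture, $D=1$ and $\varepsilon=Ce^{-cm}$.

In both cases $L$ is defined by Eq. 2.

**Lemma A.1.** *Let $m\ge r-1$ in the rational case, and let $m$ exceed a suitable constant in the general case. There is a block estimate such that, for all $x,y,\theta$,*

$$
|\mathbb E R_\theta(y)-D_\theta w_\theta(y)|\le\varepsilon,\qquad \mathbb E\big(R_\theta(y)-D_\theta w_\theta(y)\big)^2\le C/(m+1).
$$

*In the rational case, $R_\theta(y)$ is uniformly bounded and Lipschitz in $\theta$.*

*Proof.* In the rational case, average the estimate of Figure 1 over disjoint groups of $r-1$ negatives. If $r=1$, that estimate is already exact.

In the general case it suffices to estimate each $\phi(Z)=a_j(Z,g)$ with the stated bias and mean square error. We then multiply by $W_j(x,y;\theta)$ and sum over $j$, using Minkowski's inequality. For continuous mixtures, apply the construction to each component with $\phi(z)=1/z$.

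Let $T_k(z)$ be the $k$th derivative of $\phi$ at $z$ divided by $k!$, viewed as a symmetric multilinear form. By analyticity and compactness, there is $\rho\ge1$ such that $\|T_k(z)\|\le C\rho^k$ on $\mathcal Z$, uniformly in $g$. We may also assume that the Taylor series at $z$ represents $\phi$ within distance $1/(2\rho)$.

Let $z$ be the sample mean of $W$ over half of the block, projected onto $\mathcal Z$. By Hoeffding's inequality, the event $E=\{\|z-Z\|\le1/(4\rho)\}$ fails with probability at most $Ce^{-c_1m}$.

Split the other half into $J\ge cm$ groups of constant size. Choose the size so that the group means $V_l$ satisfy $\mathbb E\|V_l-Z\|^2\le(4\rho)^{-2}$. Let $U_k$ be the average of

$$
T_k(z)[V_{l_1}-z,\dots,V_{l_k}-z]
$$

over all sets of $k$ distinct groups. Our estimate is $\sum_{k=0}^\kappa U_k$, where $\kappa=\lfloor\delta m\rfloor\le J$ for a small constant $\delta$.

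Given $z$, the mean of $U_k$ is the $k$th Taylor term of $\phi(Z)$. On $E$ the conditional bias is therefore at most $C4^{-\kappa}$.

On $E$ the kernel of $U_k$ has conditional second moment at most $C4^{-k}$. The variance of a U-statistic of order $k$ on $J$ observations is at most $k/J$ times that of its kernel (Hoeffding, 1948). So the conditional standard deviation of our estimate is at most $C\sum_k2^{-k}\sqrt{k/J}\le C/\sqrt m$.

Off $E$ the estimate is bounded by $C\,C_1^{\kappa}$, for a constant $C_1$ independent of $\delta$. Choose $\delta$ so that $C_1^{2\delta}\le e^{c_1/2}$. The complement of $E$ then contributes an exponentially small amount to both errors. ∎

**Lemma A.2.** *We have $L(\theta^*,\theta')=0$ for all $\theta'$, and $L(\theta,\theta^*)\ge c\,\Delta(\theta,\theta^*)^2$. Under Assumption 2.2, also $\max_{\theta'}L(\theta,\theta')\ge c\|\theta-\theta^*\|$.*

*Proof.* The first claim follows directly from Eq. 2.

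Put $\xi=w^*_\perp$. Both $w$ and $w^*$ have mean one under $p_N$, so $w^*-w=\xi-\langle\xi,1\rangle w$. The total variation distance at $x$ is therefore at most $\|\xi\|$, and $\mathbb E_X\|\xi\|^2\ge\Delta^2$. Since $\|w\|\ge1$, the second claim follows.

For the third, let $\delta=\|\theta-\theta^*\|>0$, and let $\eta\le1/B$ be a small constant. If $\delta\ge\eta$, the second claim gives $L(\theta,\theta^*)\ge c\eta\delta$.

Otherwise take $\theta'=\theta+(\eta/\delta)(\theta^*-\theta)$, which lies in $\Theta$. Taylor expansion at $\theta$ gives $w'_\perp=(\eta/\delta)\xi+O(\eta^2)$ and $\|\xi\|\le C\delta$. Assumption 2.2 gives $\mathbb E_X\|\xi\|^2\ge\delta^2/B^2$. Thus $L(\theta,\theta')\ge c\eta\delta-C\eta^2\delta$, and it remains to take $\eta\le c/(2C)$. ∎

#### A.1.1 Proof of Theorem 4.1

The function $h$ is uniformly bounded and Lipschitz on $\Theta^2$. For such a parametric class, the bracketing maximal inequality gives $\mathbb E\sup|L^n-L|\le C/\sqrt n$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

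Since $L(\theta^*,\cdot)=0$, the definition of $\hat\theta$ implies

$$
\max_{\theta'}L(\hat\theta,\theta')\le2\sup|L^n-L| .
$$

Both claims now follow from Lemma A.2. ∎

#### A.1.2 Proof of Theorem 4.5

Let $m=\lfloor(K-1)/3\rfloor$. For part (ii), choose the constant in $K$ so that $\varepsilon\le1/n$. Split the data into two parts of size $n_0=\lceil n^{0.9}\rceil$ and a third part containing the rest.

*A preliminary estimate.* Build $h$ from the block estimates of Lemma A.1. By independence of the blocks, $\mathbb Eh=L+O(\varepsilon)$ and $\mathbb Eh^2\le C$.

On the first part of the data, estimate $\mathbb Eh$ at every pair of points from a grid of mesh $1/n$. Use the median of $\lceil C\log n\rceil$ group means. Chebyshev's inequality, a binomial tail bound and a union bound show that the largest error is $O_P(\sqrt{\log n/n_0})$.

Let $\tilde\theta$ solve the resulting min–max problem on the grid. Since $L$ is Lipschitz, Lemma A.2 gives $\|\tilde\theta-\theta^*\|=O_P(n^{-0.4})$.

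*An estimating function.* The score $f_\theta(x,y)$ depends on labels other than $y$ only through $Z$ and $\nabla Z$. Replace these by their sample means over the first block, clipping each estimate of $Z_j$ below at $1/B$. This gives $\hat f_\theta$, and in the same way $\hat D_\theta$.

Both are bounded and Lipschitz in $\theta$, with $\hat D_\theta\ge c$. Their errors are $O(m^{-1/2})$ in $L^2$, uniformly in $x$ and $y$. Define

$$
\psi(\theta)=\frac1{m\hat D_\theta}\sum_{y\in\text{block }3}R^{(2)}_\theta(y)\,\big(\hat f_\theta(y_0)-\hat f_\theta(y)\big).
$$

Replace $R^{(2)}$ by $D_\theta w_\theta$, and then replace $\hat D,\hat f$ by $D,f$. Each step costs $O(m^{-1/2})$ in $L^2$. What remains is an average of $m$ bounded terms that are independent given $(x,y_0)$, each with conditional mean $f_\theta(x,y_0)$. Hence

$$
\mathbb E\|\psi(\theta)-f_\theta(x,y_0)\|^2\le C/m. \tag{3}
$$

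Conditioning on $x$ and the first block gives

$$
\Psi(\theta):=\mathbb E\psi(\theta)=\mathbb E\Big[\frac{D_\theta}{\hat D_\theta}\sum_y\big(p(y|x;\theta^*)-p(y|x;\theta)\big)\hat f_\theta(y)\Big]+O(\varepsilon).
$$

Let $A=\mathbb E[(D/\hat D)\hat f(y_0)f(y_0)^\top]$, evaluated at $\theta^*$. Then

$$
\Psi(\theta)=A(\theta^*-\theta)+O(\|\theta-\theta^*\|^2+\varepsilon). \tag{4}
$$

Letting $\theta\to\theta^*$ in Assumption 2.2 shows that $\mathcal I\succeq cI_d$. Also $\|A-\mathcal I\|\le C/\sqrt m$. So $\|A^{-1}\|\le C$ once $K\ge K_0$.

*One Newton step.* Let $\bar\psi_2$ and $\bar\psi_3$ be averages over the second and third parts of the data. With $\eta=n^{-1/4}$, let the $k$th column of $\hat A$ be

$$
\big(\bar\psi_2(\tilde\theta)-\bar\psi_2(\tilde\theta+\eta e_k)\big)/\eta .
$$

Eqs. 3 and 4 give $\hat A-A=O_P(n^{-0.2})$.

Set $\hat\theta=\tilde\theta+\hat A^{-1}\bar\psi_3(\tilde\theta)$. If this is undefined or lies outside $\Theta$, return $\tilde\theta$ instead. That event has probability tending to zero. By Eq. 4,

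$$
\hat\theta-\theta^*=A^{-1}\big(\bar\psi_3(\tilde\theta)-\Psi(\tilde\theta)\big)+o_P(n^{-1/2}). \tag{5}
$$

In part (ii), $m\to\infty$. Condition on $\tilde\theta$. By Eq. 3 and the Lipschitz property of $f_\theta$, the centered average in Eq. 5 equals the average of $f_{\theta^*}$ up to $o_P(n^{-1/2})$. Moreover $A-\mathcal I\to0$. The central limit theorem for bounded triangular arrays completes this part.

In part (i), $\psi$ is bounded and Lipschitz, so we may replace $\tilde\theta$ by $\theta^*$ in Eq. 5. We obtain asymptotic normality with $\Sigma_K=A^{-1}\mathbb E[\psi\psi^\top]A^{-\top}$, evaluated at $\theta^*$.

Averaging over the second and third blocks, and using $\mathbb E[f|x]=0$, shows that $\mathbb E[\psi f^\top]=A$. Thus $\zeta=\psi-A\mathcal I^{-1}f$ is the residual from projecting $\psi$ onto $f$. Eq. 3 gives $\mathbb E\|\zeta\|^2\le C/m$. The claim follows from

$$
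\Sigma_K=\mathcal I^{-1}+A^{-1}\mathbb E[\zeta\zeta^\top]A^{-\top}.\qquad∎
$$

### A.2 Proofs for the Lower Bounds

In a *two-type instance*, $p_X$ and $p_N$ are uniform and $g$ does not depend on $x$. Each pair $(x,y)$ has a type $\tau\in\{0,1\}$, and its weight vector is $W^\tau(\theta)$.

Let $t_x$ be the fraction of labels of type 1 at input $x$. Let $F_\theta(t)$ be the probability that the observed label has type 1 when this fraction is $t$. Then

$$
\Delta(\theta,\theta')=\mathbb E_X|F_\theta(t_x)-F_{\theta'}(t_x)| .
$$

**Lemma A.3.** *Suppose that distributions $\Pi,\Pi'$ on a finite set $S\subset[0,1]$ satisfy, for $0\le k\le K$,*

$$
\sum_t\Pi(t)t^k=\sum_t\Pi'(t)t^k,\qquad\sum_t\Pi(t)F_\theta(t)t^k=\sum_t\Pi'(t)F_{\theta'}(t)t^k. \tag{6}
$$

*Then for every $n$ and every $K$-negative algorithm,*

$$
\sup\mathbb P\Big(\|\hat\theta-\theta^*\|\ge\tfrac12\|\theta-\theta'\|\Big)\ge\tfrac12,\qquad
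\sup\mathbb E\Delta(\hat\theta,\theta^*)\ge\tfrac12\sum_t\min(\Pi,\Pi')\,|F_\theta-F_{\theta'}| .
$$

*The suprema are over arbitrarily large two-type instances with $\theta^*\in\{\theta,\theta'\}$ and every $t_x$ within $1/|\mathcal Y|$ of $S$.*

*Proof.* Construct a random instance with $\theta^*=\theta$ as follows. Independently for each $x$, draw $t\sim\Pi$ and give type 1 to a uniformly random set of $\lfloor t|\mathcal Y|\rfloor$ labels. Construct a second random instance in the same way from $\theta'$ and $\Pi'$. Fix $n$, and let $|\mathcal X|,|\mathcal Y|\to\infty$.

The training inputs are distinct with probability tending to one. Condition on this event. We may assume that the algorithm scores exactly $K$ new labels per example.

By symmetry, the name of an observed label is uniform, and is independent of its type and of $t$. Whichever labels the algorithm selects, their types are draws without replacement from the remaining labels. In both experiments, its output is therefore the same randomized function of $n$ independent type vectors $(\tau_0,\dots,\tau_K)$.

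Put $k=\tau_1+\dots+\tau_K$. In the first experiment, the probability of such a vector converges to

$$
\sum_t\Pi(t)\,F_\theta(t)^{\tau_0}\big(1-F_\theta(t)\big)^{1-\tau_0}\,t^k(1-t)^{K-k}.
$$

By Eq. 6 the second experiment has the same limit. The two laws of $\hat\theta$ are thus within $o(1)$ in total variation, which gives the first bound.

In the first experiment, $\Delta(\vartheta,\theta)$ converges in probability to $\sum_t\Pi\,|F_\vartheta-F_\theta|$, uniformly in $\vartheta\in\Theta$. The analogous statement holds in the second experiment. The triangle inequality at each $t$ now gives the second bound. ∎

Say that polynomials $(P,Q)$, not both zero, *separate* $F$ from $F'$ on a set if

$$
P+QF\ \ge\ 0\ \ge\ P+QF'\quad\text{on that set.}
$$

**Lemma A.4.** *(i) Suppose that no pair of degree at most $K$ separates $F_\theta$ from $F_{\theta'}$ on a finite set $S\subset\mathbb R$. Then Eq. 6 has a solution with $\Pi,\Pi'$ strictly positive on $S$.*

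*(ii) Suppose that $F_\theta$ and $F_{\theta'}$ are continuous and not identical on $[0,1]$, and that no such pair separates them there. Then the worst-case value of $\mathbb E\Delta$ over two-type instances is bounded away from zero, over all $n$ and all $K$-negative algorithms.*

*Proof.* (i) Consider the vectors $(t^k,F_\theta(t)t^k)_{k\le K}$ and $-(t^k,F_{\theta'}(t)t^k)_{k\le K}$ for $t\in S$. By hypothesis they lie in no closed half-space through the origin. The convex cone they generate is therefore the whole space.

In particular, minus their sum is a nonnegative combination of them. So a strictly positive combination of them vanishes. The coordinate $t^0$ shows that the two sets of coefficients have equal totals, and we normalize them.

(ii) Every pair on the unit sphere of coefficient vectors strictly violates one of the inequalities at some point. This is an open condition on the pair. By compactness, finitely many points exclude all pairs. Add a point at which $F_\theta\ne F_{\theta'}$, and apply part (i) and Lemma A.3. ∎

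#### A.2.1 Proof of Theorem 4.2

Sufficiency is Theorem 4.1 with $r=M$. For necessity, take the partial fraction expansion

$$
\frac{\prod_{l=1}^{2M-2}(u-l)}{\prod_{i=1}^{2M}(u+i)}=\sum_{i=1}^{2M}\frac{c_i}{u+i}.
$$

The residue $c_i$ has sign $(-1)^{i-1}$. The left side is $O(u^{-2})$ at infinity, so $\sum_ic_i=0$. Let $\bar c$ be the sum of the positive residues.

Give every component weight 1 on labels of type 1. At $\theta=-1$, give component $j$ weight $2j-1$ on type 0, and proportion $c_{2j-1}/\bar c$. At $\theta=1$, give it weight $2j$ on type 0, and proportion $-c_{2j}/\bar c$. Interpolate linearly in $\theta$. Assumption 2.1 holds with $B$ depending only on $M$.

Write $u=t/(1-t)$. A component with weight $i$ on type 0 chooses type 1 with probability $t/(t+i(1-t))=u/(u+i)$. Hence

$$
F_{-1}-F_1=\frac{u}{\bar c}\cdot\frac{\prod_{l=1}^{2M-2}(u-l)}{\prod_{i=1}^{2M}(u+i)} .
$$

The two curves meet at $2M-2$ interior points of $[0,1]$ and at both endpoints.

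Suppose that a pair of degree at most $K\le3M-3$ separates them on $[0,1]$. Then $P+QF_{-1}$ is nonnegative and vanishes at every meeting point. Its interior zeros are at least double, so it has at least $2(2M-2)+2=4M-2$ zeros counted with multiplicity.

Multiplying by $\prod_{i\text{ odd}}(t+i(1-t))$ turns it into a polynomial of degree at most $K+M\le4M-3$. Thus $P+QF_{-1}\equiv0$. In the same way, $P+QF_1\equiv0$. Subtracting gives $Q=0$, and then $P=0$, a contradiction. Lemma A.4(ii) completes the proof. ∎

#### A.2.2 Proof of Theorem 4.3

Say that a function $\phi$ on an interval has *order $\ell$* if $P+Q\phi\equiv0$ for polynomials of degree at most $\ell$ that are not both zero. Necessarily $Q\neq0$. Normalizing the coefficients and passing to a subsequence shows that this property is preserved under pointwise limits.

**Lemma A.5.** *Let $a:(1,2)^M\to\mathbb R^M$ be analytic. Suppose that $H(z,v,t)=v\cdot a(z+tv)$ has order $\ell$ in $t\in[0,1]$ whenever $z$ and $z+v$ lie in the cube. Then every $a_j$ is rational.*

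*Proof.* Consider the Gram matrix in $L^2[0,1]$ of the functions $t^k$ and $t^kH$, for $k\le\ell$. It is analytic in $(z,v)$ and singular everywhere. Its rank is constant on a dense open set. There we can locally choose a nonzero relation $P+QH=0$ whose coefficients are smooth in $(z,v)$.

For any partial derivative $\partial$ in $(z,v)$, this relation gives $Q^2\partial H=P\,\partial Q-Q\,\partial P$. Direct differentiation of $H$ gives

$$
a_j(z+tv)=\partial_{v_j}H-t\,\partial_{z_j}H .
$$

So $a_j(z+tv)$ has order $\ell'=2\ell+1$ for a dense set of $(z,v)$, and hence for all $(z,v)$. By analyticity, $a_j$ has order $\ell'$ in each variable separately.

The passage to joint rationality is classical (see Bochner and Martin, 1948), and we include a proof by induction on the number of variables. The case of one variable is immediate. Write the variables as $(z',t)$, and set

$$
\varphi(z',t)=\big(t^k,\ t^ka_j(z',t)\big)_{k\le\ell'}\in\mathbb R^{2\ell'+2}.
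$$

For each $z'$, these vectors span a proper subspace as $t$ varies. Let $q$ be the largest dimension of such a span, attained at $z'_0$ by $t_1,\dots,t_q$. For $z'$ near $z'_0$, the vectors $\varphi(z',t_i)$ remain independent, so they span all the $\varphi(z',t)$.

By induction their entries are rational in $z'$. Since $q<2\ell'+2$, some nonzero vector of polynomials in $z'$ is orthogonal to all of them. This yields a nonzero polynomial relation $P+Qa_j=0$ on an open set, and then on the whole cube. ∎

*Rational gates suffice.* Suppose that each $a_j=P_j/Q_j$, in lowest terms. If $Q_j$ vanished at a point of the positive orthant, analyticity would give $P_j=a_jQ_j$ on a complex neighborhood of that point. Then $P_j$ would vanish on an open piece of an irreducible component of $\{Q_j=0\}$, contradicting coprimality.

So $D=\pm\prod_jQ_j$ is positive on the orthant for a suitable sign. The functions $N_j=a_jD$ are polynomials with $\sum_jz_jN_j=D$, and Theorem 4.1 applies.

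*Other gates do not.* Suppose that the gate is not rational, and fix $K$. By analyticity it is not rational on $(1,2)^M$ either. For $z,z+v\in(1,2)^M$, take $W^0=z$ and $W^1=e^\theta(z+v)$. Assumption 2.1 holds with $B=6$. Since $(z+tv)\cdot a(z+tv)=1$,

$$
F_0(t)=t\,(z+v)\cdot a(z+tv)=t+t(1-t)H(z,v,t).
$$

If $F_0$ had order $K$ for every $(z,v)$, then $H$ would have order $K+2$, contradicting Lemma A.5. Fix $(z,v)$ for which $F_0$ does not have order $K$.

For all sufficiently small $\theta$, no pair of degree at most $K$ separates $F_0$ from $F_\theta$ on $[0,1]$. Otherwise a limit of normalized separating pairs would satisfy $P+QF_0\equiv0$.

Finally, $F_\theta(1/2)$ is positive and analytic in $\theta\in\mathbb R$, and tends to zero as $\theta\to-\infty$. It is therefore not constant near zero. Choose a small $\theta$ with $F_\theta\not\equiv F_0$, and apply Lemma A.4(ii). ∎

#### A.2.3 Proof of Theorem 4.4

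Duplicating a component reduces the claim to $M=2$. Use a two-type instance with one input and a rational fraction $t\in(0,1)$. A model $\omega=(\pi,v_1,v_2)$ has proportions $(\pi,1-\pi)$ and positive weights $W^0=(1,1)$ and $W^1=(v_1,v_2)$. By linear interpolation, any two models belong to a common instance.

When the truth is $\omega'$, the expected objective of $\omega$ has the form $P_\omega(t)+F_{\omega'}(t)Q_\omega(t)$, where $P_\omega$ and $Q_\omega$ are polynomials of degree at most $K$.

Suppose that $\Lambda$ is Fisher consistent. Apply the definition once with each model as the truth, and add the two inequalities. This gives

$$
(F_\omega-F_{\omega'})(Q_\omega-Q_{\omega'})>0\quad\text{at every rational } t\text{ with }F_\omega\ne F_{\omega'}. \tag{7}
$$

By continuity, $Q_\omega=Q_{\omega'}$ wherever $F_\omega-F_{\omega'}$ changes sign. Put $u=t/(1-t)$. After multiplying by $(1+u)^K$, we may regard each $Q_\omega$ as a polynomial in $u$ of degree at most $K$.

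A direct calculation gives $F_\omega/(1-F_\omega)=u\,\rho_\omega(u)$, where

$$
\rho_\omega(u)=\frac{b+v_1v_2u}{1+(v_1+v_2-b)u},\qquad b=\pi v_1+(1-\pi)v_2 .
$$

If $v_1=v_2=v$, then $\rho_\omega\equiv v$. Write $Q_v$ for the polynomial of this model with $\pi=1/2$.

If $v_1\ne v_2$, then $\rho_\omega$ is a Möbius map with determinant $(b-v_1)(b-v_2)\neq0$. Its three coefficients are local coordinates for $\omega$. Fix a small open set $\mathcal M$ of such models, and an open interval $J$ contained in $\rho_\omega((0,\infty))$ for every $\omega\in\mathcal M$. The sign-change property gives

$$
Q_v\big(\rho_\omega^{-1}(v)\big)=Q_\omega\big(\rho_\omega^{-1}(v)\big)\qquad(v\in J,\ \omega\in\mathcal M). \tag{8}
$$

Let $v_0$ be any point of the Riemann sphere. The maps $\rho_\omega^{-1}$ fill an open set of real Möbius maps. We can therefore choose $\omega_0,\dots,\omega_K\in\mathcal M$ so that the points $\rho_{\omega_i}^{-1}(v_0)$ are finite and distinct.

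Apply Lagrange interpolation to Eq. 8 with these $K+1$ models. For all but finitely many $v\in J$, the coefficients of $Q_v$ agree with rational functions of $v$ that have no pole at $v_0$.

Two choices of $v_0$ give rational functions that agree at infinitely many points, and so coincide. These functions thus have no poles on the sphere and are constant. Hence $Q_v=Q_{v'}$ for some $v\ne v'$, contradicting Eq. 7. ∎

#### A.2.4 Proof of Theorem 4.6

We first reduce both families to a function of the form

$$
G(u)=\int_0^\infty\frac{u}{u+v}\,\nu(dv),\qquad u\in[1,2],
$$

where $\nu$ is a probability measure with density bounded away from zero on some compact interval $J\subset(0,\infty)$.

*(a)* Take $W_j^1=e^{\theta+j}/(1+e^{\theta+j})$ and $W^0_j=1-W^1_j$. With $u=t/(1-t)$ we have $F_\theta=G(e^\theta u)$, where $\nu$ is the law of $e^{-j}$.

*(b)* Give the labels in the second nest weights $(0,2)$. Give a label of type $\tau\in\{0,1\}$ in the first nest weights $(2e^\theta(1+\tau),0)$. Let $t$ be the fraction of type 1 within that nest, and put $u=1+t$. Then $Z=(e^\theta u,1)$. The first nest is chosen with probability $G(e^\theta u)$, where $G(u)=u^\lambda/(1+u^\lambda)$. By Stieltjes inversion this has the required form, with the density associated with Lamperti (1958),

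$$
\frac{\sin\pi\lambda}{\pi}\cdot\frac{v^{\lambda-1}}{1+2v^\lambda\cos\pi\lambda+v^{2\lambda}} .
$$

In both cases, $c\le\partial_\theta G(e^\theta u)\le1/4$ for $|\theta|\le1$ and $u$ in a neighborhood of $[1,2]$. For large $|\mathcal Y|$ and $|\theta^*|\le1/2$, Assumptions 2.1 and 2.2 therefore hold with $B$ independent of $K$.

*Nearby curves cannot be separated.* Put $\ell=K+1$ and $N=2\ell+1$, and take nodes $u_i=1+i/N$ for $0\le i\le N$. Suppose that polynomials $P,Q$ in $u$ of degree at most $\ell$ separate $G(u)$ from $G(e^\theta u)$ on these nodes, where $0<\theta\le 1$.

If $Q=0$, then $P$ vanishes at all the nodes and is zero. So $Q\ne0$, and we normalize it by $\max_{[1,2]}|Q|=1$. The function $\Phi=Q\,(P+QG)$ then satisfies $|\Phi|\le\theta/4$ at the nodes. Its $N$th divided difference obeys

$$
\big|\Phi[u_0,\dots,u_N]\big|\le\frac{(2N)^N}{N!}\cdot\frac\theta4\le6^N\theta .
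$$

On the other hand,

$$
\Phi(u)=Q(u)\big(P(u)+Q(u)\big)-\int\frac{v\,Q(u)^2}{u+v}\,\nu(dv).
$$

The divided difference annihilates polynomials of degree below $N$. It thus removes the first term, and lets us replace $Q(u)^2$ by $Q(-v)^2$ for each $v$ before integrating. Since $N$ is odd,

$$
\Phi[u_0,\dots,u_N]=\int\frac{v\,Q(-v)^2}{\prod_{i=0}^N(u_i+v)}\,\nu(dv)\ \ge\ c^{\ell}\int_JQ(-v)^2\,dv .
$$

Expanding $Q$ in Legendre polynomials on $-J$ gives $1=\max_{[1,2]}|Q|\le C^\ell\|Q\|_{L^2(-J)}$. Combining these bounds, $\theta\ge c_1^\ell$ for a constant $c_1\in(0,1)$.

*Matching the observations.* Take $\theta'=c_1^\ell/2$. By Lemma A.4(i), there are distributions $\sigma,\sigma'$ on the nodes such that, for $0\le k\le K+1$,

$$
\sum\sigma\,u^k=\sum\sigma'\,u^k,\qquad\sum\sigma\,G(u)\,u^k=\sum\sigma'\,G(e^{\theta'}u)\,u^k .
$$

In case (a), take $\Pi\propto(1+u)^K\sigma$ and $\Pi'\propto(1+u)^K\sigma'$. Their normalizers agree. For $k\le K$, the function $(1+u)^Kt^k$ is a polynomial in $u$ of degree $K$. So Eq. 6 holds and Lemma A.3 applies.

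In case (b), take $\Pi\propto u\sigma$ and $\Pi'\propto u\sigma'$, whose normalizers again agree. Scoring a label in the second nest reveals nothing, so we may assume that all negatives come from the first nest.

Write $G$ for $G(e^{\theta^*}u)$. The observed label lies in the second nest with probability $1-G$. It lies in the first nest with type 0 or type 1 with probabilities $G(1-t)/u$ and $2Gt/u$, respectively.

The limiting law of the revealed types therefore depends only on $\sum\Pi\,u^{k-1}$ and $\sum\Pi\,G\,u^{k-1}$ for $0\le k\le K+1$. These agree in the two experiments, so the proof of Lemma A.3 applies.

In both cases, the supremum of the probability of an error of at least $\theta'/2=c_1^{K+1}/4$ is at least $1/2$. ∎
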